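# When links fail: An approximation algorithm for the logarithm of generalized Steiner reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of *generalized Steiner reliability* is an undirected network whose links fail independently, together with a list of site pairs. The goal is to estimate the probability Rel that every pair stays connected. We give a randomized polynomial-time algorithm that, with probability at least 3/4, outputs a number between $(1-\varepsilon)\,\mathrm{Rel}^{O(\log 2q)}$ and Rel. Here $q$ is the number of connected components of the graph formed by the pairs. The output is also at least $e^{-O(q)}\,\mathrm{Rel}^{O(1)}$. Neither guarantee depends on the size of the network or on the failure probabilities.

The analysis rests on a new inequality for percolation on arbitrary finite graphs. The expected number of links that must be added to reconnect all pairs is $O(1+\log(2q)\log(1/\mathrm{Rel}))$.

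## 1 Introduction: On trusting a network

Suppose you have been hired to audit a communication network. You know the probability with which each link fails, and the failures are independent. Each client names two cities that must stay connected. Management wants the probability Rel that all the clients are served at once.

Sampling won't do, because Rel can be exponentially small. Nor can you hope for a small relative error. Let edge $e$ survive with probability $2^{-Tc_e}$, and let OPT be the minimum cost of a subnetwork serving all the clients under positive integer costs $c_e$. Then
$$2^{-T\cdot \mathrm{OPT}}\le \mathrm{Rel}\le 2^{|E|-T\cdot \mathrm{OPT}}.$$
So for large $T$, estimating $\log(1/\mathrm{Rel})$ means estimating the optimum of the network design problem of Agrawal, Klein and Ravi [1]. This is APX-hard even with costs 1 and 2 [7]. The sensible goal is therefore to approximate $\log(1/\mathrm{Rel})$, that is, to find Rel up to a power.

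Agrawal, Klein and Ravi posed this reliability problem alongside the design problem. They noted that no approximation algorithm was known for it, and they proposed a heuristic. We give an algorithm with a guarantee.

Call the named cities *sites*, and let $k$ be their number. The site pairs form a graph on the sites. We call its components *groups*, and let $q\le k/2$ be their number.

**Theorem 1.1** *There is an absolute constant $C$ and a randomized algorithm with the following property. Given an undirected graph with independent edge failures, a list of site pairs, and $\varepsilon\in(0,1/2]$, it runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $3/4$ its output $L$ satisfies*
$$(1-\varepsilon)\,\mathrm{Rel}^{\,C\ln 2q}\le L\le \mathrm{Rel}.$$

### A constant exponent

If you can tolerate a constant factor per group, the logarithm disappears.

**Theorem 1.2** *With probability at least $3/4$, the same output satisfies $e^{-Cq}\,\mathrm{Rel}^{\,C}\le L\le\mathrm{Rel}$.*

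Taking $T$ large above, we recover a constant-factor estimate of the design optimum for polynomially bounded costs. Our constant is much worse than the factor 2 of [1].

### The probabilistic basis for the algorithm: repairs versus reliability

After the failures occur, let $D$ be the least number of new links, between any cities, that would restore service to every client. Its mean $\Delta$ is easy to estimate by sampling. It is conceivable that $D$ is often huge and often zero, in which case $\Delta$ would say little about $\mathrm{Rel}=P(D=0)$. We show that this cannot happen.

**Theorem 1.3** *There is an absolute constant $C$ such that, for every finite undirected graph with independent edge failures and every list of site pairs,*
$$\Delta\le C\big(q+\ln(1/\mathrm{Rel})\big)\qquad\text{and}\qquad \Delta\le C\big(1+\ln(2q)\ln(1/\mathrm{Rel})\big).$$
*Conversely, if each pair on its own is connected with probability at least $1/3$, then $\ln(1/\mathrm{Rel})\le 2\Delta$.*

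## 2 Related work

### 2.1 Network design

For arbitrary site pairs, the factor 2 of [1] was first improved by Ahmadi et al. [2]. Jain [18] obtained a factor of 2 for higher connectivity requirements. Our algorithm repeatedly merges sites that are close together, like the gluttonous algorithm of Gupta and Kumar [15]. We borrow from their analysis the idea of charging merges to pieces deleted from a feasible forest, and to trees that are joined together.

### 2.2 Network reliability

When all nodes must be connected, there are fully polynomial randomized approximation schemes for the failure probability (Karger [21]) and for the reliability (Guo and Jerrum [14]). Feng, Fu and Guo [11] recently gave one for the reliability of a single pair; see also Chen and Liu [9]. We use it as a subroutine. Multiplying the reliabilities of a nonredundant list of pairs gives a number between $\mathrm{Rel}^{k-1}$ and Rel. We know of no published guarantee for arbitrary pairs with a sublinear exponent.

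The heuristic of [1], following Colbourn [10], packs edge-disjoint cuts and multiplies the probabilities that each cut has a surviving edge. It has no bounded exponent even for one pair. Take the root of a complete binary tree of depth $h$ as one site, and identify the leaves to form the other. Let edges survive with probability $1/4$, so that $\mathrm{Rel}\le 2^{-h}$. Give each edge at depth $i$ weight $2^{-i}$. A separating cut with at most $j$ edges has weight at least $1/2$ in the first $\log_2 2j$ levels. A packing therefore contains $O(\log 2j)$ such cuts, and the product stays above a constant independent of $h$.

### 2.3 Percolation on general graphs

Gladkov [12] bounded three-point connection probabilities by two-point ones, and Hutchcroft [17] extended this to more points. Gladkov also proved that three vertices cannot be almost always either all connected or all separated, with both outcomes likely. Theorem 1.3 is in the same spirit, for unboundedly many sites.

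Our main tool is the inequality conjectured by Kozma and Nitzan [22] and proved in 2026 [23, 25]. We quote it from the expositions [13, 20]. Exploring clusters and marking random vertices are classical devices in percolation; see, for example, [3].

## 3 Background

### 3.1 Notation

Each edge $e$ of the multigraph $G=(V,E)$ is *open* independently with probability $p_e\in(0,1)$. A *cluster* is a component of the open subgraph, and $C_x$ is the cluster of $x$. We write $A\leftrightarrow B$ if some cluster meets both $A$ and $B$. We assume $\mathrm{Rel}>0$ and put $\kappa=\ln(1/\mathrm{Rel})$. All implied constants are absolute.

List the pairs as $\{s_1,\bar s_1\},\{s_2,\bar s_2\},\dots$, dropping redundant ones so that there are fewer than $k$. Let $G_i$ be $G$ with an always-open link added for each of the first $i-1$ pairs, and write $\leftrightarrow_i$ for connection in $G_i$. The number $D$ equals the drop in the number of clusters when all pairs are linked. Hence, for every ordering of the pairs,
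$$\Delta=\sum_i d_i,\qquad d_i=P(s_i\not\leftrightarrow_i \bar s_i). \tag{1}$$
A cluster is *bad* if it contains exactly one site of some pair. The number of bad clusters lies between $D$ and $2D$.

### 3.2 Correlation inequalities

We use the following published results.

- **Harris** [16]. Increasing events are positively correlated, as are decreasing events.
- **BK** [6]. The probability that several increasing events have edge-disjoint open witnesses is at most the product of their probabilities.
- **BHK** [5, Theorem 1.3]. Conditioned on $s\not\leftrightarrow Y$, increasing functions of the set of open edges of $C_s$ are positively correlated. In particular, $P(x\leftrightarrow s\mid s\not\leftrightarrow Y)$ does not increase when $Y$ grows.
- **Gluing** [13, Theorem 1]. We have $P(z\leftrightarrow T)\ge P(z\leftrightarrow S)\min_{v\in S}P(v\leftrightarrow T)$. (For a set $T$, contract it to a vertex.)
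- **Weighted gluing** [20, Proposition 1]. For distinct vertices $a_1,\dots,a_n$ and a vertex $x$, there are reals $\gamma_1,\dots,\gamma_n$ such that the variables
$$W_r=\mathbf 1\{a_r\not\leftrightarrow\{a_1,\dots,a_{r-1}\}\}\Big(\mathbf 1\{x\leftrightarrow a_r\}-\sum_{j\ge r}\gamma_j\mathbf 1\{a_j\leftrightarrow a_r\}\Big)$$
satisfy $E[F(C_{a_r})W_r]\ge0$ for every $r$ and every increasing function $F$ of clusters.

We need two consequences of the last result. The second is also Lemma 2 of [22].

**Lemma 3.1** *Let $A\neq\emptyset$ and $B$ be disjoint vertex sets, and let $\phi=P(x\leftrightarrow B\mid B\not\leftrightarrow A)$. Then*

(a) $P(x\leftrightarrow B,\ x\not\leftrightarrow A)\le\phi\cdot\max_{b\in B}P(b\not\leftrightarrow A)$;

(b) $\sum_{b\in B}P\big(x\leftrightarrow b\mid b\not\leftrightarrow A\cup (B\setminus b)\big)\le\phi$.

*Proof:* Contract $A$ to $a_1$ and list $B$ as $a_2,\dots,a_n$. Then
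$$\sum_{r\ge2}W_r=\mathbf 1\{x\leftrightarrow B,\ x\not\leftrightarrow A\}-\sum_{j\ge2}\gamma_j\mathbf 1\{a_j\not\leftrightarrow A\}. \tag{2}$$
Let $F(C)$ be the probability that $A\not\leftrightarrow B$ after all edges touching $C$ are deleted. This function is increasing. For $r\ge2$, the variable $W_r$ is determined by $C_{a_r}$ and vanishes if $a_1\in C_{a_r}$. Hence
$$E[W_r\mathbf 1\{A\not\leftrightarrow B\}]=E[F(C_{a_r})W_r]\ge0.$$
Summing over $r\ge 2$ and using (2) gives $\sum_{j\ge2}\gamma_j\le\phi$.

Next let $F(C)$ be $-1$ if $C$ contains no $a_j$ with $j\ne r$, and $0$ otherwise. This gives $\gamma_r\ge P(x\leftrightarrow a_r\mid a_r\not\leftrightarrow A\cup(B\setminus a_r))\ge0$, proving (b). Finally, $F=\pm1$ gives $EW_r=0$. Taking expectations in (2) now proves (a). □

## 4 The algorithm

### 4.1 Overview

The algorithm first discards the pairs that are likely to be connected once the others are, paying $O(\Delta+1)$ in the logarithm. Only $O(\Delta)$ pairs remain. It then repeatedly contracts a set of sites that is relatively likely to be connected, and multiplies its running estimate by a lower bound on that likelihood.

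```
1  Estimate Rel to within ε/16 by sampling. If the estimate is
   at least 1/4, output the estimate minus ε/16 and stop.
2  Compute an integer Δ* with Δ ≤ Δ* ≤ Δ+2. Discard the easy pairs.
3  Make each site of a kept pair a supernode, and set L' := 1.
4  While some supernode is active:
5     Estimate the weights between active supernodes and compute λ.
6     Find a λ-edge-connected set U of active supernodes.
7     Contract U, and set L' := L' · (λ/6)^(|U|-1).
8  Output L := 8^(-Δ*) · L'.
```

Until Section 6 we assume that all estimates have the stated accuracy, and we fix the resulting run.

### 4.2 Discarding easy pairs

Scan the pairs in order. For each, estimate to within $1/6$ the probability that it is disconnected when the pairs kept so far are linked. Keep it if the estimate is at least $1/2$. Let $\mathrm{Rel}'$, $\kappa'$ and $k'$ refer to the instance formed by the kept pairs.

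**Lemma 4.1** *We have $k'\le6\Delta$ and $e^{-2\Delta}\,\mathrm{Rel}'\le \mathrm{Rel}\le\mathrm{Rel}'$.*

*Proof:* In (1), list the kept pairs first, in their original order. Then $d_i\ge1/3$ for kept pairs, so there are at most $3\Delta$ of them. For discarded pairs $d_i\le2/3$, so $1-d_i\ge e^{-2d_i}$. All pairs are connected if the kept pairs are connected and $s_i\leftrightarrow_i\bar s_i$ for each discarded $i$. Apply Harris. □

The same argument with every pair discarded proves the converse part of Theorem 1.3.

### 4.3 Merging supernodes

A *supernode* is a set of sites that has been contracted to one vertex. It is *active* if it contains exactly one site of some kept pair. Let $X$ be the set of active supernodes and $N=|X|$. If $N>0$ then $N\ge2$. In the current contracted graph, define for distinct $u,v\in X$
$$w(u,v)=E\left[\frac{\mathbf 1\{u\leftrightarrow v\}}{|C_u\cap X|}\right],\qquad f(v)=P(v\leftrightarrow X\setminus v).$$
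These weights are symmetric. For $S\subseteq X\setminus v$, writing $w(v,S)=\sum_{u\in S}w(v,u)$, we have
$$w(v,S)\le P(v\leftrightarrow S),\qquad w(v,X\setminus v)\ge f(v)/2.$$
Step 5 computes symmetric estimates with $w/2\le\hat w\le w$. Write $\hat w(U)$ for the total estimated weight of the unordered pairs in $U$, and set $\lambda=\hat w(X)/(N-1)$. Then
$$\sum_{v\in X}f(v)\le 8\lambda N. \tag{3}$$

Step 6 starts with $U=X$ and maintains $\hat w(U)\ge\lambda(|U|-1)$. If $U$ has a cut of weight less than $\lambda$, one side $U'$ satisfies $\hat w(U')>\lambda(|U'|-1)$, and we replace $U$ by $U'$. We end with a set of at least two supernodes in which every cut has weight at least $\lambda$. This is the usual way of finding a strong component [4].

**Lemma 4.2** *The set $U$ lies in one cluster with probability at least $(\lambda/6)^{|U|-1}$. Consequently $L'\le\mathrm{Rel}'$ and $L\le\mathrm{Rel}$.*

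*Proof:* Let $n=|U|$. Take a maximum adjacency order [24], in which each $a_j$ is chosen to maximize $b_j=\hat w(a_j,\{a_1,\dots,a_{j-1}\})$.

Let $y$ be the $m$th smallest of $b_2,\dots,b_n$. Break the order just before the indices of the $m$ smallest values. Each of the $m+1$ resulting intervals has a cut of weight at least $\lambda$. By the choice of order, each node has weight at most $y$ to all earlier intervals together. Hence $(n-1)y\ge m\lambda/2$. By Harris, $U$ lies in one cluster with probability at least
$$\prod_{j\ge2}b_j\ \ge\ \Big(\frac\lambda2\Big)^{n-1}\frac{(n-1)!}{(n-1)^{n-1}}\ \ge\ \Big(\frac{\lambda}{2e}\Big)^{n-1}.$$

Again by Harris, the reliability before the contraction is at least this quantity times the reliability after it. The final reliability is 1, so $L'\le\mathrm{Rel}'$. Lemma 4.1 then gives $L\le\mathrm{Rel}$. □

## 5 The proof

Subsection 5.1 shows that $\ln(1/L')=O(\kappa'+k')$. Subsections 5.2–5.5 prove Theorem 1.3. Subsection 5.6 combines the two.

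### 5.1 Charging the merges

**Proposition 5.1** $\ln(1/L')=O(\kappa'+k')$.

In this subsection, sites and pairs are those of the kept instance.

**Checkpoints.** Put $\ell=\ln(1/(256\lambda))$. An iteration adds at most $(|U|-1)(\ell+8)$ to $\ln(1/L')$. Group the iterations into epochs, where epoch $j$ consists of those with $k'2^{-j-1}<N\le k'2^{-j}$. In epoch $j$ the numbers $|U|-1$ sum to at most $k'2^{-j}$.

Call an iteration with the largest $\ell$ in its epoch the *checkpoint* of that epoch. Then $\ln(1/L')\le16k'+2\sum N\ell$, where the sum is over checkpoints with $\ell>0$.

We treat even and odd epochs separately. Number the checkpoints with $\ell>0$ of one parity as $1,2,\dots$, and add a final one, with $N=0$, at the end of the run. Let $H_i,X_i,N_i,\ell_i$ be the contracted graph, the active set, its size and the value of $\ell$ at checkpoint $i$. Then $N_{i+1}\le N_i/2$, and it suffices to prove
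$$\sum_iN_i\ell_i=O(\kappa'+k'). \tag{4}$$

**Rare events.** Call $u\in X_i$ *lonely* if $f(u)\le e^{-\ell_i}$. By (3), all but $N_i/32$ nodes of $X_i$ are lonely. Put $\eta_i=\ell_i/384$.

Given a coloring of $X_i$ with colors $1,\dots,128$, let $T_c$ be the set of nodes whose color is not $c$. For each supernode $z$ of $H_i$, active or not, put
$$\delta_c(z)=\min\{\ell_i,\,-\ln P(z\leftrightarrow T_c)\}.$$
The *rare events* of checkpoint $i$ are the following increasing events in $H_i$.

- For lonely $z$, $\mathcal E(z,0)$ is the event $z\leftrightarrow X_i\setminus z$.
- For $c\ge1$, $\mathcal E(z,c)$ is the event that $z$ is connected to a supernode $v$ with $\delta_c(v)\le\delta_c(z)-\eta_i$.

Each has probability at most $e^{-\eta_i}$. For the second kind, note that $P(z\leftrightarrow T_c)\le e^{-\delta_c(z)}$, whereas every such $v$ has $P(v\leftrightarrow T_c)\ge e^{\eta_i-\delta_c(z)}$. Now apply the gluing inequality.

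**Lemma 5.2** *Suppose all pairs are connected. Then one can choose, for each $i$, a coloring and a list of $\lceil N_i/8\rceil$ rare events with open witnesses. The witnesses from all checkpoints together can be divided into ten classes, each consisting of edge-disjoint witnesses.*

*Proof:* Take a minimal open forest connecting the pairs. Using dummy edges, split each non-site vertex of degree above three into vertices of degree three. Call the result $F$. Edge-disjoint paths of $F$ give edge-disjoint open walks in $G$.

Root each tree of $F$ at a site. Each non-site vertex with two children gets an *anchor path*: go to its second child, and then follow first children until a site is reached. As in [8], the anchor paths are edge-disjoint.

A *zone* is a component of $F$ after the current supernodes are contracted. We construct nested edge sets $F\supseteq F_1\supseteq F_2\supseteq\cdots$. With the supernodes of checkpoint $i$ contracted, $F_i$ will be a forest whose leaves are active and which connects all active nodes of each zone. Let $F_1$ be any such set.

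Fix $i$ and write $N=N_i$. Let $J$ be a forest of virtual links on $X_i$ whose components are the classes merged by checkpoint $i+1$. At most $N/2$ classes remain active, and every other class has at least two nodes. So there are at most $3N/4$ classes, and $|J|\ge N/4$. Let $\nu$ be the drop in the number of zones between the two checkpoints.

*Merges between zones.* Order the trees of $F$ by the time at which their last pair becomes merged. The *leader* of a zone is its last tree in this order. If a zone has an active node, its leader contains an unmerged pair. The tree path of that pair joins two active nodes of the zone.

Between the two checkpoints, $\nu$ trees cease forever to be leaders. They lead distinct zones at checkpoint $i$, each with an active node. Their paths therefore witness at least $\nu-N/32$ events $\mathcal E(z,0)$.

*Merges within zones.* A *junction* of $F_i$ is an active node or a node of degree at least three. The junctions divide $F_i$ into fewer than $2N$ paths, called *segments*.

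Regard segments as edges. Cut each tree into edge-disjoint subtrees, called *blocks*, with fewer than 128 segments each, such that all but at most one block per tree have at least 64. To do so, repeatedly remove branches at a lowest vertex having at least 64 segments below it. The number $b$ of blocks minus trees is at most $N/32$. At most $b$ junctions are shared between blocks. Color $X_i$ so that the unshared active nodes of each block get distinct colors.

At a junction that is not a supernode, define $\delta_c$ to be its value at the end of the anchor path. A segment is *long* if, for some $c$, the values of $\delta_c$ at its ends differ by at least $3\eta_i$. Otherwise it is *short*.

Let $u,v$ be lonely unshared nodes of one block, and let $c$ be the color of $u$. Then $\delta_c(u)=\ell_i=128\cdot3\eta_i$ and $\delta_c(v)=0$. So the path from $u$ to $v$ contains a long segment. There are at least $N-2N/32$ lonely unshared nodes, and gluing the blocks back together takes $b$ identifications. Hence at least $N-3N/32$ components of the forest of short segments contain an active node. It follows that $J$ together with the short segments has cycle rank at most $3N/32$.

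On the other hand, $F_i\cup J$ has cycle rank $|J|-\nu$. Build a spanning forest of it greedily, taking $J$ first, then short segments, then long segments. At least $|J|-\nu-3N/32$ long segments are omitted. Contracting $J$ in this spanning forest and pruning inactive leaves gives $F_{i+1}$.

Extend each omitted long segment by an anchor path at each end that is not a supernode. Split the resulting walk at the first and last supernodes on the segment, if there are any. This gives at most three pieces. Each piece is either a part of the segment between two supernodes, or a walk in $F$ between two sites. Across one piece some $\delta_c$ changes by at least $\eta_i$, so that piece witnesses an event $\mathcal E(z,c)$. If the piece is a walk in $F$, replace it by the tree path it contains.

The two kinds of merges together give at least $|J|-4N/32\ge N/8$ witnesses.

*The ten classes.* Omitted segments from all checkpoints are edge-disjoint. So the witnesses that are parts of segments form one class.

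The other witnesses are paths in $F$. An edge of $F$ lies in at most five of them: one through an omitted segment, three through an anchor path, and one through a leader. Color these paths greedily in order of the depth of their highest vertex, as in [26]. An earlier path that shares an edge with the current path must use one of its at most two top edges. So nine colors suffice. □

*Proof of Proposition 5.1:* By Lemma 5.2, if all pairs are connected then some collection of rare events occurs disjointly and has total $\eta$-value at least $\sum_iN_i\ell_i/30720$. The collection is specified by giving, for each $i$, a coloring and a multiset of at most $N_i$ labels $(z,c)$. There are at most $129k'$ labels. Since $N_i\le k'2^{1-i}$, the number of possible collections is at most
$$\prod_i128^{N_i}\Big(\frac{130\,e\,k'}{N_i}\Big)^{N_i}=e^{O(k')}.$$
BK and a union bound give $\mathrm{Rel}'\le\exp\big(O(k')-\sum_iN_i\ell_i/30720\big)$, which is (4). □

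### 5.2 Exploring a network that is known to work

We turn to Theorem 1.3. Replacing edges by parallel edges, we may assume that all $p_e\le1/2$. Let $\mu$ be $P$ conditioned on all pairs being connected, and write $\tilde E$ for expectation under $\mu$. The relative entropy of $\mu$ with respect to $P$ is $\kappa$.

We explore a configuration drawn from $\mu$, maintaining a set $R$ of reached vertices that is initially empty. All choices follow a fixed rule.

- If some unexposed edge joins $R$ to a vertex $x\notin R$, an *edge step* exposes one such edge. If it is open, $x$ is added to $R$.
- Otherwise, a *seed step* adds a new vertex to $R$.

We stop when $R=V$. Let $P_t$ be the original measure $P$ conditioned on the edges exposed before step $t$. It is a product measure. We usually omit the time index from $R$, $x$ and other changing objects.

At an edge step, let $p$ and $\tilde p$ be the conditional probabilities that the edge is open under $P$ and under $\mu$. By Harris, $\tilde p\ge p$. Write $\mathrm{kl}$ for the relative entropy of two Bernoulli laws. The chain rule gives
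$$\tilde E\sum_t\mathrm{kl}(\tilde p\,\|\,p)\le\kappa. \tag{5}$$
Put $\beta_t=(\tilde p-p)/(1-p)$. For nonnegative quantities $g_t$ determined before step $t$, define their *drain* to be
$$[g]=\tilde E\sum_{\text{edge steps }t}\beta_tg_t.$$

The *mass* of a family $\mathcal F$ of vertex sets is the $P_t$-expected number of clusters that belong to $\mathcal F$ and avoid $R$.

**Lemma 5.3** *The mass of any fixed family is a supermartingale under $\mu$. If all members of $\mathcal F$ are bad, its initial mass is at most*
$$\kappa+\big[P_t(C_x\in\mathcal F,\ x\not\leftrightarrow R)\big].$$

*Proof:* At an edge step, the contribution of a set $C\not\ni x$ is unchanged. The contribution of a set $C\ni x$ becomes zero if the edge is open, and is divided by $1-p$ otherwise. In expectation it is multiplied by $1-\beta_t$. So the total expected loss at edge steps is the stated drain.

A seed step at $y$ loses mass $a=P_t(C_y\in\mathcal F)$. The steps up to the next seed determine the vertex set of $C_y$, which under $\mu$ is never bad. These steps therefore contribute at least $-\ln(1-a)\ge a$, in conditional expectation, to the sum in (5). So the total expected loss at seed steps is at most $\kappa$. The final mass is zero. □

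A *growing set* is a vertex set that never shrinks. Its updates depend only on the past of the exploration and on random numbers independent of the configuration. The next lemma is the source of all our bounds on drains.

**Lemma 5.4** *Let $A\supseteq R$ and $B$ be growing sets, and let $0<\theta<1$. Form $\tilde B$ by keeping each vertex of $B$ independently with probability $1-\theta$. Put*
$$\phi_t=P_t(x\leftrightarrow\tilde B\mid\tilde B\not\leftrightarrow A),$$
*where the probability includes the choice of $\tilde B$. Then $[\phi]\le4\sqrt{\kappa(\kappa+W)}$, where $W=\ln(1/\theta)\,\tilde E|B_{\rm final}|$.*

*Proof:* Let $Z=P_t(\tilde B\not\leftrightarrow A)$, so that $\theta^{|B|}\le Z\le1$. Enlarging $A$ or $B$ cannot increase $Z$. Hence the sum over edge steps of $\ln(Z_{\rm before}/Z_{\rm after})$ has expectation at most $W$.

If the exposed edge is open, $Z$ becomes $P_t(\tilde B\not\leftrightarrow A\cup\{x\})=Z(1-\phi_t)$. Put $p'=p(1-\phi_t)$. The $P_t$-average of the new value of $Z$ is its old value, so a closed edge multiplies $Z$ by $(1-p')/(1-p)$. Under $\mu$, the expected value of $\ln(Z_{\rm before}/Z_{\rm after})$ is therefore $\mathrm{kl}(\tilde p\|p')-\mathrm{kl}(\tilde p\|p)$. With (5), this gives
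$$\tilde E\sum_t\mathrm{kl}(\tilde p\,\|\,p')\le\kappa+W.$$

For $a\ge b$ we have $\mathrm{kl}(a\|b)\ge(a-b)^2/2a$. Also $\tilde p-p'\ge\tilde p\,\phi_t$. Hence
$$\beta_t\phi_t\le2(\tilde p-p)\phi_t\le4\sqrt{\mathrm{kl}(\tilde p\|p)\,\mathrm{kl}(\tilde p\|p')}.$$
Sum over $t$ and apply Cauchy–Schwarz. □

### 5.3 Clusters that contain a marked vertex

Fix a vertex set $Q$. Let $S$ be a growing set, initially empty, whose vertices are added one at a time. The *price* of a new vertex $y$ is $P_t(y\not\leftrightarrow S\cup Q\cup R)$, evaluated just before it is added.

**Lemma 5.5** *If the expected total price is $H$, then*
$$\big[P_t(x\leftrightarrow S,\ x\not\leftrightarrow Q\cup R)\big]=O\big(\sqrt{\kappa(\kappa+H)}\big).$$

*Proof:* For each $j\ge0$ we maintain a growing subset $A^j$ of $S$, and put $Y^j=A^j\cup Q\cup R$. Before every step, as long as some $y\in S$ has $P_t(y\not\leftrightarrow Y^j)>2^{-j}$, we add $y$ to $A^j$. Note that $A^0$ stays empty.

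Consider the mass of the sets that meet $S$ and avoid $A^j\cup Q$. It starts at zero, and exploration steps do not increase it in expectation. An addition to $S$ increases it by the price. An addition to $A^j$ decreases it by more than $2^{-j}$. Hence $\tilde E|A^j_{\rm final}|\le2^jH$.

The probability that $C_x$ meets $S$ and avoids $Y^j$ is at most $|S|2^{-j}$, which tends to zero. Considering the first of the sets $A^j$ that $C_x$ meets, we get
$$P_t(x\leftrightarrow S,\ x\not\leftrightarrow Q\cup R)\le\sum_{j\ge0}P_t(x\leftrightarrow A^{j+1},\ x\not\leftrightarrow Y^j).$$

To bound the $j$th term, attach a new leaf to each vertex of $A^{j+1}$ by an edge that fails with probability $\theta=2^{-j-1}$. Each new leaf is disconnected from $Y^j$ with probability at most $2^{-j}+\theta$. Apply Lemma 3.1(a) to these leaves and $Y^j$, with the exposed closed edges deleted. It bounds the $j$th term by
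$$\frac{2^{-j}+\theta}{1-\theta}\,\phi^j_t\le3\cdot2^{-j}\phi_t^j,$$
where $\phi^j$ is the quantity in Lemma 5.4 for $A=Y^j$ and $B=A^{j+1}$. The total drain is thus at most
$$\sum_{j\ge0}12\cdot2^{-j}\sqrt{\kappa\big(\kappa+(j+1)2^{j+1}H\big)}=O\big(\sqrt{\kappa(\kappa+H)}\big).\qquad\square$$

Choose one site in each group as its *root*. Let $M$ be the expected number of clusters that contain a site but no root.

**Corollary 5.6** *We have $M=O(\kappa)$, and hence $\Delta=O(\kappa+q)$.*

*Proof:* Let $Q$ be the set of roots, and add all sites to $S$ at time zero. The total price is $M$. Clusters meeting $S$ and avoiding $Q$ are bad, so Lemmas 5.3 and 5.5 give $M\le\kappa+O(\sqrt{\kappa(\kappa+M)})$. Thus $M=O(\kappa)$. At most $q$ bad clusters contain a root, so $\Delta\le M+q$. □

### 5.4 Arbitrary pairs

Marking every site may cost far more than $\Delta$, since most clusters need not be bad. We will instead mark a random sample of the sites.

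**Proposition 5.7** *If $\Delta>0$, then $\Delta=O\big(\kappa\ln(ek/\Delta)\big)$.*

*Proof:* A *test* $\alpha$ is a pair together with one of its two orientations $(s_\alpha,\bar s_\alpha)$. Write $\leftrightarrow_\alpha$ for connection in the graph $G_i$ belonging to that pair. Put
$$d_\alpha=P_t(s_\alpha\not\leftrightarrow_\alpha\{\bar s_\alpha\}\cup R),\qquad r_\alpha=P_t(s_\alpha\not\leftrightarrow R).$$
Then $d_\alpha\le r_\alpha$. Since $d_\alpha$ is the probability of a decreasing event and $\tilde p\ge p$, it is a supermartingale under $\mu$. By (1), the initial values sum to $2\Delta$.

By the maximal inequality, a supermartingale in $[0,1]$ starting at $d$ has expected maximum at most $d\ln(e/d)$. There are at most $2k$ tests, so concavity gives
$$m:=\sum_\alpha\tilde E\max_td_\alpha\le2\Delta\ln(ek/\Delta). \tag{6}$$

*The marks.* Say that $\alpha$ is *at level* $j\ge0$ when $2^{-j-1}<r_\alpha\le2^{-j}$. Draw independent uniform numbers $U_{\alpha j}\in[0,1]$. The test $\alpha$ becomes *$j$-chosen* the first time that it is at level $j$ and $2^{j/2}d_\alpha\ge U_{\alpha j}$, and it remains so. Let $B^j$ be the set of sites $s_\alpha$ of $j$-chosen tests. Then $\tilde E|B^j_{\rm final}|\le2^{j/2}m$.

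We take $Q=\emptyset$ and build $S$ as follows. Before each step, first add the sites of newly chosen tests. A $j$-chosen site has price at most $2^{-j}$, so these additions have expected total price at most $4m$.

Then, as long as some site $y\notin S\cup R$ satisfies
$$P_t(C_y\text{ is bad}\mid y\not\leftrightarrow S\cup R)>1/2,$$
add $y$ to $S$. Each such addition lowers the mass of bad clusters avoiding $S$ by at least half its price. That mass starts at no more than $2\Delta$ and never increases in expectation. So these additions have expected total price at most $4\Delta\le2m$. By Lemma 5.5,
$$\big[P_t(x\leftrightarrow S,\ x\not\leftrightarrow R)\big]=O\big(\sqrt{\kappa(\kappa+m)}\big). \tag{7}$$

*Unmarked bad clusters.* Put $Y=S\cup R$. Let $\psi_\alpha=P_t(x\leftrightarrow s_\alpha\mid s_\alpha\not\leftrightarrow Y)$, with $\psi_\alpha=0$ if $s_\alpha\in Y$. We claim that
$$P_t(C_x\text{ is bad},\ x\not\leftrightarrow Y)\le2\sum_\alpha d_\alpha\psi_\alpha. \tag{8}$$

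Suppose $C_x$ is bad and avoids $Y$. Let $\alpha$ be the first pair that it splits, oriented so that $s_\alpha\in C_x$. No link of an earlier pair leaves $C_x$. Hence $x\leftrightarrow s_\alpha$ and $s_\alpha\not\leftrightarrow_\alpha\{\bar s_\alpha\}\cup Y$.

The event $x\leftrightarrow s_\alpha$ is an increasing function of the open edges of the cluster of $s_\alpha$ in $G_i$. The event $s_\alpha\not\leftrightarrow_\alpha\bar s_\alpha$ is a decreasing function of them. By BHK in $G_i$, the probability that test $\alpha$ arises in this way is at most
$$d_\alpha\,P_t(x\leftrightarrow s_\alpha\mid s_\alpha\not\leftrightarrow_\alpha Y).$$
A cluster of $G$ that is not bad is also a cluster of $G_i$. So the second rule for building $S$ ensures that
$$P_t(s_\alpha\not\leftrightarrow_\alpha Y)\ge\tfrac12P_t(s_\alpha\not\leftrightarrow Y).$$
The conditional probability above is therefore at most $2\psi_\alpha$. This proves (8).

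*The sample represents all tests.* Fix the history of the exploration and a level $j$, and let $E_U$ average over the numbers $U$. Define $\psi^j_\alpha$ like $\psi_\alpha$, but with $Y$ replaced by $R$ together with the sites of the $j$-chosen tests other than $\alpha$. By BHK, $\psi_\alpha\le\psi_\alpha^j$.

The quantity $\psi^j_\alpha$ does not depend on $U_{\alpha j}$. A test now at level $j$ has $2^{j/2}d_\alpha\le1$, and so it has been $j$-chosen with probability at least $2^{j/2}d_\alpha$. Consequently
$$E_U\sum_{\alpha\text{ at level }j}d_\alpha\psi_\alpha\ \le\ 2^{-j/2}\,E_U\sum_{\substack{\alpha\text{ at level }j\\ \alpha\ j\text{-chosen}}}\psi_\alpha^j. \tag{9}$$
The nonzero terms on the right belong to distinct sites $b\in B^j$. The term of $b$ equals $P_t(x\leftrightarrow b\mid b\not\leftrightarrow R\cup(B^j\setminus b))$.

Let $\phi^j$ be the quantity in Lemma 5.4 for $A=R$, $B=B^j$ and $\theta=2^{-j-2}$. Condition on $\tilde B\not\leftrightarrow R$, and consider a site $b$ as above. Given the rest of $\tilde B$, Harris shows that the odds of $b\in\tilde B$ are at least $(1-\theta)P_t(b\not\leftrightarrow R)/\theta>1$. So $b\in\tilde B$ with conditional probability at least $1/2$.

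Apply Lemma 3.1(b) to each value of $\tilde B$, and use BHK to enlarge $\tilde B\setminus b$ to $B^j\setminus b$. This shows that the sum on the right of (9) is at most $2\phi^j_t$. Since $\beta_t$ does not depend on $U$, Lemma 5.4 gives
$$\Big[\sum_\alpha d_\alpha\psi_\alpha\Big]\le\sum_{j\ge0}8\cdot2^{-j/2}\sqrt{\kappa\big(\kappa+(j+2)2^{j/2}m\big)}=O\big(\sqrt{\kappa(\kappa+m)}\big). \tag{10}$$

*Conclusion.* The initial mass of bad clusters is at least $\Delta$. Lemma 5.3, together with (7), (8) and (10), gives $\Delta=O(\kappa+\sqrt{\kappa m})$. Substituting (6) and solving for $\Delta$ proves the proposition. □

### 5.5 From sites to groups

To finish Theorem 1.3, we replace $k$ by $q$. Let the groups be $K_1,\dots,K_q$.

Start with $K_a^\circ$ consisting of the root of $K_a$. As long as some $v\in K_a$ has $P(v\not\leftrightarrow K^\circ_a)>q^{-2}$, add $v$ to $K^\circ_a$. Each addition raises the expected number of clusters meeting $K_a^\circ$ by more than $q^{-2}$, and this number is at most $1+\Delta$. So the instance with groups $K_a^\circ$ has $k^\circ\le q+q^3\Delta$ sites. Its parameters satisfy $\kappa^\circ\le\kappa$. We claim that
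$$\Delta\le\Delta^\circ+M+1. \tag{11}$$

Let $G^a$ be $G$ with always-open links joining up every $K_b^\circ$, and also every $K_b$ with $b<a$. Then $D-D^\circ$ is the sum over $a$ of the number of clusters of $G^a$ that meet $K_a$ and avoid $K_a^\circ$.

Apply Lemma 3.1(a) with $A=K_a^\circ$ and $B=K_a\setminus K_a^\circ$, after contracting the added links. It shows that a given root lies in such a cluster with probability at most $q^{-2}$. Summing over roots and over $a$, the clusters containing a root contribute at most 1 in expectation.

Each remaining cluster contains no added link. It is therefore a cluster of $G$ with a site and no root. It is counted for only one $a$, since it meets $K_a$ and no earlier group. This proves (11).

If $\Delta<2(M+1)$, then $\Delta=O(\kappa+1)$ by Corollary 5.6. Otherwise $\Delta^\circ\ge\Delta/2\ge1$, so $k^\circ/\Delta^\circ\le q+2q^3$. Proposition 5.7 then gives $\Delta\le2\Delta^\circ=O(\kappa\ln2q)$. This completes the proof of Theorem 1.3. □

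### 5.6 The performance guarantee

If the algorithm stops in step 1, then $\mathrm{Rel}>1/8$, and the output lies between $(1-\varepsilon)\mathrm{Rel}$ and Rel.

Otherwise $\mathrm{Rel}<1/e$, so $\kappa>1$. Lemma 4.2 gives $L\le\mathrm{Rel}$. Lemma 4.1 and Proposition 5.1 give
$$\ln(1/L)=O(\kappa'+k'+\Delta+1)=O(\kappa+\Delta).$$
By Theorem 1.3, this is both $O(\kappa\ln2q)$ and $O(\kappa+q)$. Theorems 1.1 and 1.2 follow. □

## 6 Implementation issues

Edge probabilities are rational, and we count arithmetic operations at unit cost, as in [11]. Steps 1 and 2 estimate bounded quantities to additive accuracy, so independent samples suffice. There are fewer than $k$ iterations, and step 6 uses fewer than $k$ minimum cut computations in each.

Only step 5 needs more than plain sampling. Write
$$w(u,v)=P(u\leftrightarrow v)\cdot E\big[\,|C_u\cap X|^{-1}\ \big|\ u\leftrightarrow v\,\big].$$
By [11, Theorem 2], the first factor can be estimated to relative error $\xi$ in time polynomial in the input size and $1/\xi$. A graph search detects when it is zero.

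The second factor lies in $[1/k,1]$, so it suffices to sample configurations conditioned on $u\leftrightarrow v$, with total variation error at most $1/(100k)$. We do this by self-reducibility [19]. Decide the edges one at a time. If $a$ and $b$ are the two-terminal reliabilities with the next edge contracted and deleted, that edge is open with conditional probability $pa/(pa+(1-p)b)$. Estimating $a$ and $b$ to relative error a small multiple of $1/(k|E|)$ gives the required accuracy. Polynomially many samples, followed by a slight rescaling, yield $w/2\le\hat w\le w$.

The algorithm makes polynomially many estimates. Taking medians of repetitions, all are accurate with probability at least $3/4$.

## 7 Remarks

We do not know whether the factor $\ln 2q$ is necessary. It enters only through the maximal inequality (6). A proof that $\Delta=O(1+\kappa)$ for all instances would give the same algorithm a constant exponent in Theorem 1.1. We have not optimized the constants, and they are large.

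When Rel is close to 1, the output is accurate to within $\varepsilon$, but it gives no relative estimate of the failure probability $1-\mathrm{Rel}$. An approximation scheme for that probability is #BIS-hard even for one pair [11].

Our results concern edge failures and one path per client. Node failures, and clients who require several edge-disjoint paths, remain open.
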